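# A Sharp Calibration Threshold for Out-of-Distribution Detection with Redundant Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many in-distribution samples are needed to combine $K$ Out-of-Distribution (OOD) scores without losing what the best of them detects. At false alarm level $\alpha$, the multiple testing procedure of Magesh et al. needs order $K\log K/\alpha$ calibration samples to react to a single score, however redundant the scores are. We determine how far this can be reduced, for i.i.d. calibration data and scores with continuous marginals.

Suppose that an oracle with exact p-values can test every score at level $a/k$ with overall false alarm probability at most $a<\alpha$, so that $k$ is an effective number of scores. We ask a detector to flag the inputs on which some score has exact p-value at most $\theta a/k$, for a fixed $\theta\in[0,1)$. At fixed levels, as $K/k\to\infty$ with $k$ bounded away from 1, the worst-case problem has a sharp threshold at

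$$n^*=\frac{\log(K/k)}{a\,d(\theta/k\,\|\,1/k)}\asymp k\log\frac Kk$$

samples, where $d$ is the binary relative entropy. Above the threshold, a two-stage rank test has power tending to one and a calibration-conditional false alarm guarantee. Below it, we construct an example in which every detector that sees only the scores has average AUROC tending to $1/2$. This holds even if the dependence structure is known exactly and, when $\theta=0$, even though one score separates the two distributions perfectly.

## I. Introduction

A trained Machine Learning model offers many statistics, or scores, that may signal an OOD input. Different scores respond to different kinds of OOD data, and the kind that will appear at inference time is unknown. It is therefore natural to monitor many scores at once.

Magesh, Veeravalli, Roy and Jha [1] do so through multiple testing. They convert each of $K$ scores into a conformal p-value using $n$ calibration samples. They then apply the Benjamini–Hochberg (BH) thresholds with the correction for arbitrary dependence [2], [3]. They prove a false alarm guarantee conditional on the calibration set, and they study power experimentally. In their CIFAR10 and SVHN experiments, the combination of all scores stays close to the best method on each dataset.

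A conformal p-value is at least $1/(n+1)$, and the smallest threshold in [1] is of order $\alpha/(K\log K)$. A single score can therefore raise an alarm only if $n\gtrsim K\log K/\alpha$. This rules out monitoring, say, every channel of a large network. Such scores are often highly redundant, however, and one may hope that a better detector would pay only for their effective number.

One line of work pursues this hope. For instance, the min-p method of Westfall and Young [4] learns a common threshold by resampling. In [5], it is shown to attain the oracle threshold asymptotically, under block independence and with the full permutation distribution available. In [6], a combined OOD score is recalibrated on validation data. In [7], a rank version of the min-p method is developed for conformal prediction. Simulations there suggest that the required sample size grows with the number of tests and falls with their correlation. These works do not give lower bounds on the calibration size.

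Other limits are known in different settings. In [8], the number of null samples needed to mimic an oracle is characterized for one score and many test inputs. In [9], the number of $t$-tests that normal or bootstrap calibration can handle is studied. In [10], it is observed that any fixed score fails against some out-distribution. Here we assume that a good score is present, and ask whether any detector can make use of it.

### Contributions

All results assume i.i.d. calibration data, continuous marginals, and detectors that see only the scores.

1. We construct a family of distributions with effective number $k$ in which a perfect score is useless once $K\gg ne^{na/(k-1)}$ (Theorem 1). The family has a single copula, so knowledge of the dependence structure does not help.
2. We show that a two-stage rank test detects a perfect score, for every distribution with effective number $k$, when $K\ll ne^{na/k}$ and $n$ is large (Theorem 2). The test does not need to know $k$.
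3. We obtain the worst-case threshold with its exact constant, as $K/k\to\infty$ with $k$ bounded away from 1 and $a,\alpha,\theta$ fixed (Theorem 3). Corollary 1 gives its order without asymptotics when $\alpha=2a\le1/8$, $\theta\le1/2$ and $2\le k\le K$.
4. We also treat oracles that require agreement among $j$ scores, which are the components of the BH test. When $2j-1$ scores respond to the OOD input, $\log(K/k)$ becomes $\log(K/(jk))$.

The test itself is a variant of those in [4], [6], [7], calibrated as in [11]. The lower bound uses the standard mixture and truncated second moment method [12]. To our knowledge, the construction, the power analysis and the resulting threshold are new.

## II. Problem Statement and Redundancy Modelling

Let $T=(T^1,\dots,T^K)$ be the score vector of an input, with large values indicating OOD. Its in-distribution law $P$ has continuous marginals. The calibration set $\mathcal T_{\rm cal}$ consists of $n$ independent draws $T_1,\dots,T_n$ from $P$. An OOD score vector has law $Q$ and is independent of $\mathcal T_{\rm cal}$.

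A *detector* is any measurable function $\phi(\mathcal T_{\rm cal},t)\in[0,1]$, giving the probability of declaring $t$ to be OOD. It may use the raw scores and their joint behaviour. Any in-distribution samples that it uses to standardize the scores count towards $n$. Its conditional false alarm probability and its power are

$$\mathrm{P_F}(\mathcal T_{\rm cal})=\int\phi(\mathcal T_{\rm cal},t)\,dP(t),\qquad \mathrm{P_D}(P,Q)=\mathrm E\int\phi(\mathcal T_{\rm cal},t)\,dQ(t).$$

Fix $\alpha,\delta\in(0,1)$. A detector is *valid at $P$* if $\Pr\{\mathrm{P_F}(\mathcal T_{\rm cal})>\alpha\}\le\delta$. This is the guarantee proved in [1].

The exact p-values, and the number of them that are at most $u$, are

$$p^i(t)=P\{T^i\ge t^i\},\qquad N_u(t)=|\{i:p^i(t)\le u\}|.$$

Throughout, $0<a<\alpha$, $k>1$ and $\theta\in[0,1)$, and $j\ge1$ is an integer with $K\ge 2j-1$. We write

$$\tau=\frac ak,\qquad \rho=\frac K{jk},\qquad L=\Big\lfloor\frac K{2j-1}\Big\rfloor\ge\frac{k\rho}4 .$$

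Let $\mathcal P$ be the class of laws with continuous marginals for which

$$P\{N_\tau\ge j\}\le a. \tag{1}$$

For $j=1$, this says that the single-step oracle of [5] can apply a Bonferroni correction for $k$ tests instead of $K$. Markov's inequality gives $P\{N_\tau\ge j\}\le\rho a$ for every $P$, which is Rüger's bound [13]. Thus $\rho$ measures the redundancy of the scores. We assume nothing else about their dependence.

We call $Q$ *$\theta$-visible for $P$* if

$$Q\{N_{\theta\tau}\ge 2j-1\}=1. \tag{2}$$

For $j=1$, some score must pass the oracle's threshold by the margin $\theta$. For $j>1$, we also allow a margin of less than a factor of two in the number of scores. When $\theta=0$, the responding scores exceed almost every in-distribution value.

Thresholds much above $\alpha/k$ are out of reach for every $n$. To see this, let $k\le L$ be an integer. Take $k$ groups of at least $2j-1$ identical scores, where group $g$ has value $\Xi+g/k \bmod 1$ and $\Xi$ is uniform on $(0,1)$. This law satisfies (1). For $u\le1/k$, the events that group $g$ has p-value at most $u$ are disjoint. The average power of a valid detector against the $k$ corresponding conditional laws is therefore at most $\alpha/(ku)+\delta$.

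The test of [1] compares the $i$-th smallest conformal p-value with $\alpha i/(C(K)K)$, where $C(K)=(1+\epsilon)\sum_{i\le K}1/i$ and $\epsilon>0$ is a parameter. Consider an input on which $2j-1$ scores lie above all calibration values and the remaining scores lie below them. It is flagged if and only if

$$n+1\ge\frac{K\,C(K)}{(2j-1)\alpha}. \tag{3}$$

We ask how far (3) can be lowered over $\mathcal P$.

## III. Proposed Construction and Algorithm

### A. Motivation for the construction

The following heuristic, for $j=1$ and $\theta=0$, guides the proofs. Suppose that a fraction $a$ of in-distribution inputs are difficult, and that each score is extreme on its own random $1/k$ share of them. Then (1) holds for every $K$.

The calibration set contains about $na$ difficult inputs, so it misses the extreme region of about $K(1-1/k)^{na}$ scores. Each such score looks as though it had a smaller range. A fresh in-distribution input can exceed that apparent range with probability of order $1/n$. If $K(1-1/k)^{na}\gg n$, an ordinary input does so in many scores at once, and a score that has truly left its range is hidden among them.

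### B. Proposed family of distributions

Fix parameters $b,\eta\in(0,1]$ and $r\in(1/k,1)$, and put

$$s=\theta/k,\qquad w=1-r,\qquad v=1-1/k .$$

Thus $0<w<v<1-s$. Partition the scores into $L$ groups, each of size at least $2j-1$. All scores in group $g$ take a common value $Y^g$, generated as follows.

Draw independent labels $Z\sim\mathrm{Bern}(a)$ and $G\sim\mathrm{Bern}(b)$. Given the labels, draw mutually independent variables

$$V^g\sim\mathrm{Unif}(Z-1,Z),\qquad B^g\sim\mathrm{Bern}(\eta G),\qquad W^g\sim\mathrm{Unif}(w,v),\qquad g=1,\dots,L.$$

Set $Y^g=V^g$ if $B^g=0$, and $Y^g=\max\{V^g,W^g\}$ if $B^g=1$. Let $P_0$ be the resulting law of the scores.

The marginals of $P_0$ are continuous. We have $P_0\{Y^g\ge y\}=a(1-y)$ for $y\in[v,1]$, and $P_0\{Y^g\ge y\}>\tau$ for $y<v$. A p-value of at most $\tau$ therefore requires $Y^g\ge v$, which requires $Z=1$. Hence $P_0\in\mathcal P$.

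Let $h:\mathbb R\to\mathbb R$ be a continuous, strictly increasing map with the following properties:

- it is the identity on $(-\infty,0]$;
- it maps $[0,1-s]$ linearly onto $[0,w]$;
- if $s>0$, it maps $[1-s,1]$ linearly onto $[w,1]$.

For $g=1,\dots,L$, let $P_g$ be obtained from $P_0$ by replacing $Y^g$ with $h(Y^g)$. This changes neither the copula nor the joint law of the exact p-values, so $P_g\in\mathcal P$.

Finally, let $P_0'$ be $P_0$ conditioned on $G=1$, and let $Q_g$ be $P_0$ conditioned on $G=B^g=1$. Under $Q_g$, group $g$ exceeds $w$ almost surely. Under $P_g$, it is at least $w$ with probability $as=\theta\tau$. Hence $Q_g$ is $\theta$-visible for $P_g$. When $b=1$, the scores outside group $g$ have the same joint law under $Q_g$ as under $P_g$.

Define the total variation distance

$$\mathrm{TV}_n=\mathrm{TV}\Big(\frac1L\sum_{g=1}^LP_g^{\otimes n}\otimes Q_g,\ \ P_0^{\otimes n}\otimes P_0'\Big).$$

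Let $\ell=\prod_{l=1}^n\lambda(V_l)$, where $V_1,\dots,V_n$ are independent copies of $V^1$ and

$$\lambda(x)=\begin{cases}1,&x\le0,\\ (1-s)/(1-r),&0<x\le w,\\ s/r,&x>w.\end{cases}$$

**Lemma 1.** *For every $A>0$,*

$$\mathrm{TV}_n\le nb\eta+\frac12\sqrt{\frac{\mathrm E[\ell^2]/\eta-1}{L}}, \tag{4}$$

$$\mathrm{TV}_n\le nb\eta+\mathrm E\big[\ell\,\mathbf 1_{\{\ell>A\}}\big]+\frac12\sqrt{\frac A{\eta L}}. \tag{5}$$

*Moreover, every detector that is valid at $P_0$ satisfies*

$$\frac1L\sum_{g=1}^L\mathrm{P_D}(P_g,Q_g)\le\frac\alpha b+\delta+\mathrm{TV}_n. \tag{6}$$

*Proof.* Let $\tilde P_g$ be generated like $P_0$, except that $V^g$ is replaced by $h(V^g)$ before $Y^g$ is formed. When built from the same variables, draws from $P_g$ and $\tilde P_g$ agree unless $B^g=1$. Replacing $P_g^{\otimes n}$ by $\tilde P_g^{\otimes n}$ therefore changes the distance by at most $nb\eta$.

Revealing the latent variables of all $n+1$ samples can only increase the remaining distance. Under $\tilde P_g$, the revealed value of $V^g$ is the transformed one. Its density with respect to the original law is $\lambda$, given either value of $Z$. Hence the likelihood ratio of $\tilde P_g^{\otimes n}\otimes Q_g$ to $P_0^{\otimes n}\otimes P_0'$ on the latent space is

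$$\Lambda_g=\ell_g\,\frac{B^g_{\rm test}}\eta,\qquad \ell_g=\prod_{l=1}^n\lambda(V_l^g).$$

Let $\mathcal F$ be generated by the labels of all the samples. Under the reference measure, $\Lambda_1,\dots,\Lambda_L$ are conditionally i.i.d. given $\mathcal F$, with conditional mean one. Also, $B^g_{\rm test}\sim\mathrm{Bern}(\eta)$ is independent of $\ell_g$. The remaining distance is at most $\frac12\mathrm E|L^{-1}\sum_g\Lambda_g-1|$. Since $\mathrm E\,\mathrm{Var}(\Lambda_1\mid\mathcal F)=\mathrm E[\ell^2]/\eta-1$, the Cauchy–Schwarz inequality gives (4).

For (5), write $\Lambda_g=\Lambda_g'+\Lambda_g''$ with $\Lambda_g'=\Lambda_g\mathbf 1_{\{\ell_g\le A\}}$, and centre each part given $\mathcal F$. Then

$$\mathrm E\Big|\frac1L\sum_g\Lambda_g-1\Big|\le\sqrt{\frac{\mathrm E[(\Lambda_1')^2]}L}+2\,\mathrm E\Lambda_1''\le\sqrt{\frac A{\eta L}}+2\,\mathrm E\big[\ell\,\mathbf 1_{\{\ell>A\}}\big].$$

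Finally, $P_0\ge bP_0'$ as measures, so $\int\phi\,dP_0'\le\alpha/b$ whenever $\int\phi\,dP_0\le\alpha$. The expectation of $\phi$ under $P_0^{\otimes n}\otimes P_0'$ is thus at most $\alpha/b+\delta$, which gives (6). ∎

If the detector only has the marginal guarantee $\mathrm E\,\mathrm{P_F}\le\alpha$ at $P_0$, the same proof gives (6) without $\delta$. The lower bounds below are therefore not caused by the conditional form of validity.

### C. OOD detection test

The test computes conformal p-values on one part of the calibration set and learns their threshold on the other.

---

**Algorithm 1** Two-stage rank test

**Inputs:** Test vector $t$; calibration set split into parts of sizes $n_1$ and $n_2$; $j$, $\alpha$, $\delta$.

**Algorithm:**

1. For a score vector $x$, let $c^i(x)=|\{l\le n_1:T_l^i\ge x^i\}|$. The conformal p-values are $(1+c^i(x))/(1+n_1)$.
2. Let $S(x)$ be the $J$-th smallest of $c^1(x),\dots,c^K(x)$, where $J=\lfloor 3j/2\rfloor$.
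3. Let $M$ be the largest integer in $\{0,\dots,n_2\}$ with $\Pr\{\mathrm{Bin}(n_2,\alpha)<M\}\le\delta$.

**Output:** Declare OOD if $|\{l>n_1:S(T_l)\le S(t)\}|<M$.

---

For $P\in\mathcal P$, choose a set $U\supseteq\{N_\tau\ge j\}$ with $P(U)=a$. This is possible because $P$ has no atoms. For an integer $m\ge0$, let

$$\Delta_m=P\{t\notin U:S(t)\le m\}.$$

This is a function of the first $n_1$ samples. It is the mass outside $U$ that looks extreme because of calibration error.

**Lemma 2.** *Let $\pi_i=P\{p^i\le\tau\mid U\}$. For an integer $0\le\nu\le n_1$, let $E_\nu$ be the event that at least $\nu$ of $T_1,\dots,T_{n_1}$ lie in $U$. Then*

$$\mathrm E[\Delta_m\mathbf 1_{E_\nu}]\le\frac{2(m+1)}{j(n_1+1)}\sum_{i=1}^K\min\Big\{\Pr\{\mathrm{Bin}(n_1,\tau)\le m\},\ \Pr\{\mathrm{Bin}(\nu,\pi_i)\le m\}\Big\}.$$

*Proof.* Suppose that $t\notin U$ and $S(t)\le m$. At least $J$ indices have $c^i(t)\le m$, and at most $j-1$ have $p^i(t)\le\tau$. Since $J-j+1>j/2$,

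$$\Delta_m\le\frac2j\sum_{i=1}^KP\{t:p^i(t)>\tau,\ c^i(t)\le m\}.$$

Fix $i$, and draw $T_0\sim P$ independently. Suppose that $p^i(T_0)>\tau$, that $c^i(T_0)\le m$, and that $E_\nu$ holds. Every sample with $p^i\le\tau$ has a larger $i$-th score than $T_0$. Hence both of the following events occur:

- $T_0$ has one of the $m+1$ largest $i$-th scores among $T_0,\dots,T_{n_1}$.
- Among $T_0,\dots,T_{n_1}$, at most $m$ have $p^i\le\tau$, and at least $\nu$ lie in $U$.

The second event is invariant under permutations of the samples, and there are almost surely no ties. Given the second event, the first therefore has probability at most $(m+1)/(n_1+1)$.

Since $p^i$ is uniform under $P$, the second event has probability at most $\Pr\{\mathrm{Bin}(n_1,\tau)\le m\}$. Conditioning on which samples lie in $U$ shows that it also has probability at most $\Pr\{\mathrm{Bin}(\nu,\pi_i)\le m\}$. ∎

### D. Theoretical guarantees

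We begin with finite-sample bounds. The proofs of the results in this subsection are in the Appendix.

**Theorem 1.** *Let $\theta=0$, $n\ge1$ and $b\in(0,1]$. The parameters $\eta$ and $r$ in Section III-B can be chosen so that every detector that is valid at $P_0$ satisfies*

$$\frac1L\sum_{g=1}^L\mathrm{P_D}(P_g,Q_g)\le\frac\alpha b+\delta+\frac32\left(\frac{(1+nb)\,e^{na/(k-1)}}L\right)^{1/3}.$$

**Theorem 2.** *Algorithm 1 is valid at every $P$. Let $\gamma=(\alpha-a)/3$, and suppose that $n_2\ge2\alpha\gamma^{-2}\log(1/\delta)$. Then, for every $P\in\mathcal P$, every $Q$ and every integer $m\ge0$,*

$$\begin{aligned}\mathrm{P_D}(P,Q)\ge{}&Q\{N_{\theta\tau}\ge2j-1\}-4\Pr\{\mathrm{Bin}(n_1,\theta\tau)>m\}\\&-\frac{2K(m+1)}{j\gamma(n_1+1)}\Pr\{\mathrm{Bin}(n_1,\tau)\le m\}-e^{-n_2\gamma^2/(2\alpha)}.\end{aligned}$$

For a $0$-visible $Q$, the choice $m=0$ gives

$$\mathrm{P_D}(P,Q)\ge1-\frac{2Ke^{-n_1a/k}}{j\gamma(n_1+1)}-e^{-n_2\gamma^2/(2\alpha)}. \tag{7}$$

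Fix $a,\alpha,\delta$ and a target power in $(\alpha+\delta,1)$. Take $b=1$, a sufficiently large constant $n_2$, and $n\ge2n_2$. Then there are constants $c,C>0$, depending only on the fixed quantities, such that against $0$-visible alternatives the target is

$$\text{attained if }K\le c\,j\,n\,e^{na/k},\qquad\text{unattainable if }K\ge C\,j\,n\,e^{na/(k-1)}.$$

These bounds agree up to a constant factor when $k\ge2$ and $n=O(k^2)$. The number of scores that a calibration set supports is thus exponential in $na/k$, whereas (3) is sublinear in $n$ for fixed $j$.

Our main result gives the exact threshold for every $\theta$. Let $d(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. The AUROC of a real statistic $R(\mathcal T_{\rm cal},\cdot)$ is the probability that it ranks a draw from $Q$ above a fresh draw from $P$, with ties counted as one half.

**Theorem 3.** *Fix $0<a<\alpha<1$, $\delta,\xi\in(0,1)$, $\theta\in[0,1)$ and $k_0>1$. Let $K,j,k$ vary with $k\ge k_0$ and $\rho=K/(jk)\to\infty$, and put*

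$$n^*=\frac{\log\rho}{a\,d(\theta/k\,\|\,1/k)}.$$

*(i) If $n\ge(1+\xi)n^*$, then Algorithm 1 with $n_2=\lceil\sqrt n\,\rceil$ satisfies*

$$\mathrm{P_D}(P,Q)\ge Q\{N_{\theta\tau}\ge2j-1\}-o(1),$$

*uniformly over $P\in\mathcal P$ and all $Q$.*

*(ii) If $n\le(1-\xi)n^*$, then the parameters in Section III-B can be chosen so that every detector that is valid at $P_0$ satisfies*

$$\frac1L\sum_{g=1}^L\mathrm{P_D}(P_g,Q_g)\le\alpha+\delta+o(1).$$

*For the same family, every statistic has AUROC $\frac12+o(1)$ on average over the pairs $(P_g,Q_g)$. If $\theta=0$, each score in group $g$ has AUROC exactly $1$ under $(P_g,Q_g)$.*

For $j=1$, part (i) is a formal version of the uniform performance reported in [1]. Against every $Q$, the combined test is asymptotically at least as powerful as the best single score tested at level $\theta a/k$.

Part (ii) locates the source of the cost. If exact p-values were available, the second stage of Algorithm 1 could be applied to them directly, with a sample size independent of $K$ and $k$. In part (ii), the detector may know the copula, and it may know that at most one group of scores has been rescaled. The cost therefore comes from estimating the marginals, which is the task of the conformal p-values.

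The order of the threshold also holds for bounded $\rho$, and uniformly in $\alpha$.

**Corollary 1.** *Let $\alpha=2a\le1/8$, $\delta\le1/8$, $\theta\le1/2$ and $2\le k\le K/j$. Let $n_{\min}$ be the least $n\ge1$ for which some detector is valid at every $P\in\mathcal P$ and has power at least $3/4$ whenever $P\in\mathcal P$ and $Q$ is $\theta$-visible for $P$. There are absolute constants $c,C>0$ such that*

$$c\,\frac{k\log(e\rho)}\alpha\le n_{\min}\le C\,\frac{k\log(e\rho)+\log(1/\delta)}\alpha .$$

For $j=1$ and fixed $\delta$, the requirement (3) is thus within a factor $O(C(K))$ of optimal when there is no redundancy ($k=K$). In general, $K\,C(K)$ can be replaced by a multiple of $k\log(eK/k)$, and by nothing of smaller order.

## IV. Numerical Evaluation

We report no experiments on networks. Table I evaluates the finite-sample bounds for one perfect score ($j=1$, $\theta=0$), with $\alpha=0.1$, $a=\delta=0.05$ and target power $0.9$. The size $n=5000$ is the one used in [1]. We take $\epsilon=1$ in (3), $n_2=2160$ in (7), and $b=1$ in Theorem 1.

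**Table I.** Number of scores $K$ that can be monitored.

| $n$ | $k$ | Test of [1] succeeds up to | Algorithm 1 succeeds at least up to | Every detector fails beyond |
|---|---|---|---|---|
| 5000 | 20 | 54 | $1.4\times10^3$ | $2.1\times10^{10}$ |
| 5000 | 10 | 54 | $1.7\times10^6$ | $4.7\times10^{16}$ |
| 50000 | 100 | 383 | $4.8\times10^{11}$ | $3.8\times10^{16}$ |

The guaranteed gain over [1] is already large at these sizes. We have not optimized the constants, and a wide gap remains between the last two columns. Theorem 3 closes this gap only asymptotically, on the scale of $\log K$.

## V. Conclusion

We determined how far redundancy among OOD scores can reduce the calibration data needed for detection. The procedure of [1] needs order $K\log K$ samples to react to one score. In the worst case over distributions with effective number $k$, order $k\log(eK/k)$ samples are necessary and sufficient, and we found the exact constant as $K/k\to\infty$. Below the threshold, even a perfect score can be hidden by the others.

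Our lower bound is a worst-case statement, and particular families of copulas may need fewer samples. Algorithm 1 also takes $j$ as an input, whereas the BH test treats all $j$ at once. We have not determined the optimal cost of adapting to $j$ and to redundancy simultaneously.

## Appendix

### A. Preliminaries on binomial tails

The Chernoff bound states that $\Pr\{\mathrm{Bin}(n,y)\le nx\}$ for $x\le y$, and $\Pr\{\mathrm{Bin}(n,y)\ge nx\}$ for $x\ge y$, are at most

$$e^{-n\,d(x\|y)}\le\exp\Big(-\frac{n(x-y)^2}{2\max\{x,y\}}\Big). \tag{8}$$

We also need uniformity in $k$. On the compact set $x\in[0,1]$, $y\in[1/2,1]$, $u\in[0,1/k_0]$, define

$$\Phi(x,y,u)=\frac{d(ux\|uy)}u\quad(u>0),\qquad\Phi(x,y,0)=x\log\frac xy+y-x .$$

This function is continuous, hence uniformly continuous, and $\Phi(\theta,1,u)>0$ for every $u$. Put $D=a\,d(\theta/k\|1/k)$, so that $n^*D=\log\rho$. There are then $c_1,c_2>0$, depending only on $a,\theta,k_0$, such that

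$$c_1\le kD\le c_2\qquad\text{for all }k\ge k_0. \tag{9}$$

### B. Proof of Theorem 1

For $\theta=0$, we have $\mathrm E[\lambda(V^1)^2]=1+ar/(1-r)$. As $r\downarrow1/k$, this tends to $1+a/(k-1)<e^{a/(k-1)}$. We may therefore choose $r$ so that

$$\mathrm E[\ell^2]\le e^{na/(k-1)}. \tag{10}$$

Let $z=\big((1+nb)e^{na/(k-1)}/L\big)^{1/3}$. If $z\ge1$, there is nothing to prove. Otherwise, take $\eta=z/(1+nb)$. Then (4) gives $\mathrm{TV}_n\le z+z/2$, and (6) completes the proof. ∎

### C. Proof of Theorem 2

*Validity.* This is the argument of [11]. Condition on the first $n_1$ samples, and let $\sigma$ be the smallest integer with $P\{S\le\sigma\}>\alpha$. The rejected values of $S$ form a lower set, so $\mathrm{P_F}>\alpha$ implies that $\sigma$ is rejected. In that case, fewer than $M$ of the last $n_2$ samples have $S\le\sigma$. This has probability at most $\Pr\{\mathrm{Bin}(n_2,\alpha)<M\}\le\delta$.

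*The learned threshold.* Let $\mathcal G$ be the event that fewer than $M$ of the last $n_2$ samples have $S\le m$. On $\mathcal G$, every $t$ with $S(t)\le m$ is declared OOD.

By (8) and the assumption on $n_2$,

$$\Pr\{\mathrm{Bin}(n_2,\alpha)\le(\alpha-\gamma)n_2\}\le e^{-n_2\gamma^2/(2\alpha)}\le\delta,$$

so $M>(\alpha-\gamma)n_2$. If $\Delta_m\le\gamma$, then $P\{S\le m\}\le a+\gamma=\alpha-2\gamma$. A second use of (8) gives

$$\Pr(\mathcal G^c)\le\Pr\{\Delta_m>\gamma\}+e^{-n_2\gamma^2/(2\alpha)}.$$

*The test input.* Fix $t$ with $N_{\theta\tau}(t)\ge2j-1$, and pick $2j-1$ indices with $p^i(t)\le\theta\tau$. For each of them, $c^i(t)\sim\mathrm{Bin}(n_1,p^i(t))$. If $S(t)>m$, then at least $2j-J\ge j/2$ of these counts exceed $m$. By Markov's inequality, this has probability at most $4\Pr\{\mathrm{Bin}(n_1,\theta\tau)>m\}$.

Integrating over $t\sim Q$, we obtain

$$\mathrm{P_D}(P,Q)\ge Q\{N_{\theta\tau}\ge2j-1\}-4\Pr\{\mathrm{Bin}(n_1,\theta\tau)>m\}-\Pr\{\Delta_m>\gamma\}-e^{-n_2\gamma^2/(2\alpha)}. \tag{11}$$

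Markov's inequality and Lemma 2 with $\nu=0$ bound $\Pr\{\Delta_m>\gamma\}$ as required. ∎

### D. Proof of Theorem 3

*Part (i).* By (9), $n\tau\to\infty$. Hence $n_2\to\infty$, $n_1/n\to1$, and $\mu:=n_1\tau\to\infty$.

For $\zeta\in(0,1/2)$, put $x=(\theta+\zeta)/(1-\zeta)$ and $y=1-\zeta$. By (9) and the uniform continuity of $\Phi$, we can fix $\zeta$ so small that $x<y$ and

$$(1-\zeta)\,a\,d(x/k\,\|\,y/k)\ge(1-\xi/8)D\qquad\text{for all }k\ge k_0. \tag{12}$$

In particular, $\theta+\zeta<1$. Take $m=\lfloor(\theta+\zeta)\mu\rfloor$ and $\nu=\lceil(1-\zeta)an_1\rceil$. By Chebyshev's inequality, each of

$$\Pr\{\mathrm{Bin}(n_1,\theta\tau)>m\},\qquad\Pr\{\mathrm{Bin}(n_1,\tau)\le m\},\qquad\Pr(E_\nu^c)$$

tends to zero. By (11) and Markov's inequality, it remains to show that $\mathrm E[\Delta_m\mathbf 1_{E_\nu}]\to0$.

Eventually $(m+1)/(n_1+1)\le\tau$, so the factor in front of the sum in Lemma 2 is at most $2\tau/j$. We split that sum into two parts.

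First consider the indices with $\pi_i<y/k$. Each satisfies

$$P(\{p^i\le\tau\}\setminus U)=\tau-a\pi_i>\zeta\tau.$$

Since $N_\tau<j$ outside $U$, these probabilities sum to less than $j$. There are therefore at most $j/(\zeta\tau)$ such indices. Their total contribution is at most $(2/\zeta)\Pr\{\mathrm{Bin}(n_1,\tau)\le m\}=o(1)$.

For the remaining indices, $\pi_i\ge y/k$ and $m\le\nu x/k$. By (8) and (12), eventually

$$\Pr\{\mathrm{Bin}(\nu,\pi_i)\le m\}\le e^{-\nu\,d(x/k\|y/k)}\le e^{-(1-\xi/8)n_1D}\le\rho^{-1-\xi/2}.$$

The last step uses $(1-\xi/8)(1+\xi)\ge1+3\xi/4$ and $n_1/n\to1$. The total contribution of these indices is at most

$$\frac{2K\tau}j\,\rho^{-1-\xi/2}=2a\rho^{-\xi/2}=o(1).$$

None of these bounds depends on $P$ or $Q$.

*Part (ii).* Take $b=1$, so that $P_0'=P_0$. Let $\bar n=\lfloor(1-\xi)n^*\rfloor+1\ge n+1$. By (9),

$$\bar nD\le(1-\xi)\log\rho+c_2,\qquad\bar n=O(k\log\rho).$$

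We apply (5) with $\bar n$ samples, $A=\rho^{1-\xi/4}$ and $\eta=1/(\bar n\log\rho)$. The first term of (5) is $1/\log\rho$. For the third term, $L\ge k\rho/4$ gives

$$\frac A{\eta L}\le\frac{4\bar n\log\rho}{k\rho^{\xi/4}}=O\big(\rho^{-\xi/4}\log^2\rho\big).$$

The second term is the probability that $\ell>A$ under the measure tilted by $\ell$. Under that measure, $\log\ell$ is a sum of $\bar n$ i.i.d. terms. Each term equals

- $\log\frac sr$ with probability $as$;
- $\log\frac{1-s}{1-r}$ with probability $a(1-s)$;
- $0$ otherwise.

The mean of a term is $a\,d(s\|r)$. We have $z\log^2z\le1$ on $(0,1]$, and $0\le\log\frac{1-s}{1-r}\le\frac r{1-r}$. The second moment of a term is therefore at most $ar\big(1+r/(1-r)^2\big)$.

Choose $r$ so close to $1/k$ that the mean is at most $(1+\xi/2)D$ and the second moment is $O(1/k)$, with a constant depending only on $k_0$. Then $\log\ell$ has mean at most $(1-\xi/2)\log\rho+2c_2$ and variance $O(\log\rho)$. By Chebyshev's inequality, the second term of (5) is $O(1/\log\rho)$.

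Thus $\mathrm{TV}_{\bar n}\to0$. Discarding samples cannot increase total variation, so $\mathrm{TV}_n$ and $\mathrm{TV}_{n+1}$ also tend to zero. The bound on power now follows from (6).

An AUROC is the expectation of a $[0,1]$-valued function of $n+1$ in-distribution samples and one test sample. Under $P_0^{\otimes(n+2)}$, this expectation is $1/2$ by symmetry. The average AUROC therefore differs from $1/2$ by at most $\mathrm{TV}_{n+1}$.

Finally, if $\theta=0$, group $g$ is at most $w$ under $P_g$ and exceeds $w$ under $Q_g$, so its AUROC is $1$. ∎

### E. Proof of Corollary 1

*Upper bound.* A $\theta$-visible law is also $\frac12$-visible. Apply Theorem 2 with $\theta=1/2$, $\gamma=a/3$, $\mu=n_1\tau\ge4$ and $m=\lfloor3\mu/4\rfloor$. Then $(m+1)/(n_1+1)\le\tau$, and (8) gives

$$1-\mathrm{P_D}\le4e^{-\mu/24}+6\rho\,e^{-\mu/32}+e^{-n_2\alpha/72}.$$

Take $n_1=\lceil32\log(80\rho)/\tau\rceil$ and $n_2=\lceil72\log(1/\delta)/\alpha\rceil$, which satisfies the condition of Theorem 2. Since $\rho\ge1$, the right-hand side is at most $1/8+\delta\le1/4$.

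*Lower bound.* A $0$-visible law is $\theta$-visible, so we use the family with $\theta=0$. Take $b=8\alpha$ and $\eta=\min\{1,1/(8nb)\}$, and choose $r$ as in (10). Put $z=n\tau$. Then $nb=16kz$ and $1/\eta\le1+128kz$. Since $k\ge2$, we also have $\mathrm E[\ell^2]\le e^{2z}$. Therefore

$$\frac{\mathrm E[\ell^2]/\eta-1}L\le\frac{(2+128k)\,ze^{2z}}{k\rho/4}\le\frac{516\,ze^{2z}}\rho .$$

Suppose that $z\le\log(e\rho)/25000$. Both $\log(e\rho)$ and $e^{2z}$ are then at most $\sqrt{e\rho}$. Hence $ze^{2z}\le e\rho/25000$, and the last display is at most $1/16$. By (4), $\mathrm{TV}_n\le1/4$. By (6), the average power is at most $1/8+\delta+1/4\le1/2$.

It follows that $n_{\min}>k\log(e\rho)/(25000\,a)$. ∎
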